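\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rm}{R_T^{\mathrm{mat}}}
\newcommand{\Rb}{R_T^{\mathrm{bil}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Minimax Regret of Low-Rank Bandits\\with Two Unequal Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a low-rank bandit, rewards are linear in an unknown $d_1\times d_2$ matrix of rank $r$, where $d_1\ge d_2$. The arms are either matrices or, in the bilinear model, pairs of feature vectors. The minimax regret over arbitrary fixed arm sets is an open problem: the known upper and lower bounds differ by a factor as large as $\sqrt{d_2}$. We close this gap, up to logarithms, in two cases. For sufficiently tall matrices of any rank, the regret over $T$ rounds is $d_1r\sqrt{T}$ for matrix arms and $d_1\sqrt{rT}$ for pairs. For rank-one bilinear bandits of every shape, it is $(d_1+d_1^{7/12}d_2^{2/3})\sqrt{T}$. Hence the second feature vector costs nothing until its dimension reaches $d_1^{5/8}$. No assumption is made on the smallest singular value or on the geometry of the arm set.
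\end{abstract}

\section{Introduction}

A linear bandit in dimension $d$ has regret of order $d\sqrt T$ \cite{LS}. When an action pairs two objects, such as a drug and a protein, the natural parameter is a $d_1\times d_2$ matrix, and this rate becomes $d_1d_2\sqrt T$. Low-rank bandits \cite{Jun,Lu} ask how much can be saved when the matrix has small rank $r$.

The two objects need not have descriptions of similar length. A molecule may have thousands of features, while an assay condition has a dozen. This paper studies the minimax regret as a function of both dimensions, with $d_1\ge d_2$ and an arbitrary fixed arm set. Up to logarithmic factors, and for $T$ above a polynomial threshold, our results are the following.
\begin{enumerate}
\item For every rank, the regret is at most $d_1r\sqrt T+(d_1d_2)^{3/4}\sqrt{rT}$ for matrix arms, and at most $d_1\sqrt{rT}+(d_1d_2)^{3/4}\sqrt{rT}$ for pairs (\emph{Section \ref{sec:tall}}).
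\item For pairs and $r=1$, it is at most $(d_1+d_1^{7/12}d_2^{2/3})\sqrt T$ (\emph{Section \ref{sec:one}}).
\item The bounds in item 1 are optimal when $d_2^3\le d_1r^2$ and $d_2^3\le d_1$, respectively. The bound in item 2 is optimal for all $d_1,d_2$ (\emph{Section \ref{sec:opt}}).
\end{enumerate}
These results do not determine the rate for nearly square matrices of higher rank; see Section \ref{sec:disc}.

Jun et al.\ \cite{Jun} introduced bilinear bandits and conjectured a rate which, with the dimensions kept apart, reads $\sqrt{d_1d_2(d_1+d_2)rT}$. The method of Lu et al.\ \cite{Lu} attains this rate for matrix arms, and they proved a lower bound of order $d_1r\sqrt T$. Jang et al.\ \cite{Jang21} removed the factor $\sqrt r$ for pairs and left the optimal rate open. To our knowledge, these are the best published bounds that hold for all arm sets and all parameters. Better dimension dependence is known for Euclidean balls \cite{LH,Huang}. Other bounds depend on the smallest nonzero singular value and on an exploration constant of the arm set \cite{Kang,Jang24}. For tall matrices and matrix arms, we improve on \cite{Lu} by a factor $\sqrt{d_2/r}$. At rank one, we improve on \cite{Jang21} by a factor between $d_2^{1/4}$ and $d_2^{1/2}$.

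Several ingredients come from earlier work. Quadratic functionals can be estimated from fewer samples than the parameter itself \cite{KV}, a fact used for model selection in \cite{FKL}. Relatedly, the short singular subspace of a tall noisy matrix is easier to estimate than the long one \cite{CZ}. Penalizing the complement of an estimated subspace is due to \cite{Jun}, and regularized designs appear in \cite{Valko,CKJ}. Our rank-one algorithm alternates between the two sides, as does the noisy power method of \cite{Huang}, but it needs a different update because the arm sets are not balls. The lower bounds use a uniform version of soft covering \cite{HV}.

\subsection{Linear Estimator on an Optimal Design}\label{sec:design}

We first recall how to estimate a linear reward $\ip{a}{\theta}$ on a finite set. Write $\norm{a}_G^2=a^\top Ga$. Call a random vector $g$ \emph{standard sub-Gaussian} if $\E e^{\ip wg}\le e^{\norm w^2/2}$ for all $w$. The following is a form of the Kiefer--Wolfowitz theorem.

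\begin{lemma}\label{lem:design}
Let a finite set $S$ span $\R^d$, and let $n\ge 2d$. There are $a_1,\dots,a_n\in S$ such that $G=\sum_i a_ia_i^\top$ is invertible and $\norm{a}^2_{G^{-1}}\le 2d/n$ for all $a\in S$.
\end{lemma}

After a linear change of coordinates, all arms have norm at most one and $G=\frac{n}{2d}I$. If the rewards $y_i$ of these arms have 1-sub-Gaussian noise, then
\begin{equation}\label{eq:lin}
\hat\theta=\frac{2d}{n}\sum_{i=1}^n a_iy_i=\theta+\sigma g,\qquad \sigma^2=\frac{2d}{n},
\end{equation}
with $g$ standard sub-Gaussian. A union bound gives accuracy $\eps$ on $S$ from about $d\log|S|/\eps^2$ pulls. For pairs, $d=d_1d_2$ and $\log|S|$ is about $d_1$ after discretization. This leads to the regret $d_1\sqrt{d_2T}$ of \cite{Jang21}.

\subsection{Bandits with a Low-Rank Parameter}\label{sec:model}

Let $d_1\ge d_2\ge r\ge1$, $D=d_1d_2$ and $T\ge2$. The learner knows $r$, $T$, and a compact set $\cA$ of $d_1\times d_2$ matrices with Frobenius norm at most one. The parameter $\Theta$ has rank at most $r$ and $\norm{\Theta}_F\le1$. In round $t$ the learner pulls $A_t\in\cA$ and observes $y_t=\ip{A_t}{\Theta}+\eta_t$, where $\eta_t$ is conditionally 1-sub-Gaussian. The \emph{gap} of $A$ is $\max_{A'\in\cA}\ip{A'-A}{\Theta}$, and the regret is the expected sum of the gaps of $A_1,\dots,A_T$.

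Let $\Rm(d_1,d_2,r)$ be the supremum over $\cA$ of the minimax regret on $\cA$. Define $\Rb(d_1,d_2,r)$ in the same way, using only the sets $\cA=\{xz^\top:x\in X,\ z\in Z\}$, where $X$ and $Z$ are compact subsets of the unit balls of $\R^{d_1}$ and $\R^{d_2}$.

We write $\ell=\log(2d_1T)$, and $\tO$ hides powers of $\ell$. The letters $c,C$ denote positive absolute constants. ``With high probability'' means with probability at least $1-e^{-C\ell}$, for a constant $C$ as large as we wish. All accuracy parameters are at least $e^{-O(\ell)}$.

For upper bounds we replace $\cA$, or each of $X$ and $Z$, by a $1/T$-net inside it. This adds at most $2$ to the regret. Thus $\cA$ is finite, and $\log|\cA|\le Cd_1\ell$ in the bilinear case. Let $\cG(\rho)$ be the set of arms with gap at most $\rho$. Phased elimination reduces regret to estimation.

\begin{lemma}\label{lem:elim}
Let $N\ge1$, and let $\cF$ be a family of subsets of $\cA$ with $\cA\in\cF$. Suppose that for all $\rho,\eps\in[T^{-1/2},1]$ and all admissible $\Theta$:
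\begin{enumerate}
\item some $S\in\cF$ satisfies $\cG(\rho)\subset S\subset\cG(5\rho)$;
\item for each $S\in\cF$, a procedure that makes at most $N/\eps^2$ pulls, all in $S$, estimates every mean reward in $S$ within $\eps$ with probability at least $1-1/T$.
\end{enumerate}
Then some policy has regret $O(\sqrt{NT})$.
\end{lemma}

\section{Tall Matrices}\label{sec:tall}

If the row space of $\Theta$ were known, the problem would be linear in dimension $k=d_1r$. We select an adequate row space at a sample size at which $\Theta$ itself may not yet be estimable. The selection is repeated in every phase, in the geometry of the surviving arms. For this reason no singular value enters the analysis.

Fix $S\subset\cA$ and $\eps\le1$. Let $\cV$ be a net of the $d_2\times r$ matrices with orthonormal columns, of radius $\eps/\sqrt{2D}$ in operator norm. Put $h=\log|\cV|+C\ell$; by a volume bound we may take $h=O(d_2r\ell)$. Put $b=k$ for matrix arms and $b=d_1$ for pairs.

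\emph{Step 1.} Apply Lemma \ref{lem:design} in $W=\operatorname{span}(S)$ with $n_1=\lceil 2D(\sqrt{kh}+h)/\eps^2\rceil$. Let $\Sigma=G/n_1$, and let $P_W$ be the orthogonal projection onto $W$. Define
\[
a(A)=\Sigma^{-1/2}A/\sqrt{2D},\qquad \Phi(M)=\sqrt{2D}\,\Sigma^{1/2}P_WM,\qquad \theta=\Phi(\Theta).
\]
For $A\in S$ and any matrix $M$,
\begin{equation}\label{eq:white}
\ip{A}{\Theta}=\ip{a(A)}{\theta},\qquad \norm{a(A)}\le1,\qquad \norm{\Phi(M)}\le\sqrt{2D}\norm M_F .
\end{equation}
Pull the design twice. As in \eqref{eq:lin}, this gives $\hat\theta=\theta+\sigma g$ and $\hat\theta'=\theta+\sigma g'$ with $\sigma^2=2D/n_1$.

\emph{Step 2.} For $V\in\cV$, let $P_V$ be the orthogonal projection onto $\{\Phi(UV^\top):U\in\R^{d_1\times r}\}$. Choose $\widehat V$ to maximize $\ip{P_V\hat\theta}{\hat\theta'}$.

\emph{Step 3.} Set
\[
G_0=\frac1DP_{\widehat V}+\frac{b}{\eps^2}(I-P_{\widehat V}),\qquad n_2=\lceil Ckb\ell/\eps^2\rceil .
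\]
For $i=1,\dots,n_2$, pull the arm whose vector $a_i$ maximizes $\norm{a}_{G_{i-1}^{-1}}$ over $a\in a(S)$, and set $G_i=G_{i-1}+a_ia_i^\top$. Output $\tilde\theta=G_{n_2}^{-1}\sum_ia_iy_i$.

\begin{theorem}\label{thm:tall}
The procedure makes $\tO\big((rD^{3/2}+kb)/\eps^2\big)$ pulls, all in $S$. With high probability,
\[
\max_{A\in S}\big|\ip{a(A)}{\tilde\theta}-\ip A\Theta\big|\le C\eps\sqrt\ell .
\]
\end{theorem}

Rescale $\eps$ and apply Lemma \ref{lem:elim} to the family of all subsets of $\cA$. This gives the following bounds.

\begin{corollary}\label{cor:tall}
For all $d_1\ge d_2\ge r$,
\begin{align*}
\Rm(d_1,d_2,r)&=\tO\big(d_1r\sqrt T+(d_1d_2)^{3/4}\sqrt{rT}\big),\\
\Rb(d_1,d_2,r)&=\tO\big(d_1\sqrt{rT}+(d_1d_2)^{3/4}\sqrt{rT}\big).
\end{align*}
\end{corollary}

In each line, the second term pays for not knowing the row space. At rank one we can reduce it to its optimal value.

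\section{Rank One}\label{sec:one}

Consider a product set $X\times Z$. Let $K_X$ and $K_Z$ be the convex hulls of $X\cup(-X)$ and $Z\cup(-Z)$. We can simulate a pull of any $(x,z)\in K_X\times K_Z$: draw independent signed arms with means $x$ and $z$, pull them, and multiply the reward by both signs. The result has mean $f(x,z)=x^\top\Theta z$ and sub-Gaussian noise with variance proxy $2$.

With one side fixed, the problem is linear. The next lemma finds a weakly correlated arm from far fewer pulls than are needed to find a good one.

\begin{lemma}\label{lem:weak}
Let $\kappa=c/\ell^2$. Fix $z\in K_Z$ and $\sigma\in(0,1]$, and let $s=\max_{x\in X}|f(x,z)|$. There is a procedure that does not know $s$, makes $\tO(d_1/\sigma^2)$ pulls, and returns $\hat x\in K_X$. If $s\ge\sigma$, then with high probability
\[
|f(\hat x,z)|\ \ge\ \kappa s\,\max\left\{\frac1{\sqrt{d_1}},\ \min\Big\{1,\frac{s^2}{\sigma^2d_1}\Big\}\right\}.
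\]
The same holds with the two sides exchanged.
\end{lemma}

Put $N=d_1^2+d_1^{7/6}d_2^{4/3}$ and $\bar N=4N/\kappa^2$. The estimator has three steps.

\emph{Step 1.} Find a starting point $x$ by a search over the product of two designs (Section \ref{sec:pf-one}).

\emph{Step 2.} Apply Lemma \ref{lem:weak} alternately on the $Z$ side, with $\sigma^2=d_2\eps^2/\bar N$, and on the $X$ side, with $\sigma^2=d_1\eps^2/\bar N$. Each call fixes the output of the previous one. Stop after $O(\ell)$ calls at a pair $(x_0,z_0)$.

\emph{Step 3.} Compute estimates $\hat f$ of $f(\cdot,z_0)$, $f(x_0,\cdot)$ and $f(x_0,z_0)$ with error at most $\kappa^2\eps/8$. If $|\hat f(x_0,z_0)|<\kappa^2\eps/2$, output zero. Otherwise output $\hat f(x,z_0)\hat f(x_0,z)/\hat f(x_0,z_0)$.

\begin{theorem}\label{thm:one}
Let $r=1$. The procedure makes $\tO(N/\eps^2)$ pulls, all in $X\times Z$. With high probability, its output is within $\eps$ of $f$ everywhere on $X\times Z$.
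\end{theorem}

\begin{corollary}\label{cor:one}
$\Rb(d_1,d_2,1)=\tO\big((d_1+d_1^{7/12}d_2^{2/3})\sqrt T\big)$.
\end{corollary}

\section{Optimal Regret}\label{sec:opt}

Our hard bilinear arm sets are random codes, and the hidden factors are codewords. A small code is easy to search. A large code resembles a ball, on which weak correlations are easy to amplify. We choose the sizes of the two codes between these extremes.

\begin{theorem}\label{thm:lower}
The following bounds hold, already for standard Gaussian noise.
\begin{enumerate}
\item If $T\ge(d_1r)^2$, then $\Rb(d_1,d_2,r)\ge c\,d_1\sqrt{rT}$.
\item If $T\ge d_1^2+d_1^{7/6}d_2^{4/3}$, then $\Rb(d_1,d_2,1)\ge c\,d_1^{7/12}d_2^{2/3}\sqrt T/\log^{1/4}(2d_1)$.
\end{enumerate}
\end{theorem}

We also use a classical bound \cite[Theorem 24.2]{LS}: the linear bandit on the unit ball of $\R^d$, with parameter norm at most one and $T\ge d^2$, has minimax regret at least $cd\sqrt T$. Applied to matrices supported on $r$ columns, it gives the bound $\Rm\ge cd_1r\sqrt T$ of \cite{Lu}. Comparing with Corollaries \ref{cor:tall} and \ref{cor:one}, we obtain our main result.

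\begin{corollary}\label{cor:main}
Up to powers of $\log(2d_1T)$,
\begin{align*}
\Rm(d_1,d_2,r)&\asymp d_1r\sqrt T &&\text{if } d_2^3\le d_1r^2 \text{ and } T\ge(d_1r)^2,\\
\Rb(d_1,d_2,r)&\asymp d_1\sqrt{rT} &&\text{if } d_2^3\le d_1 \text{ and } T\ge(d_1r)^2,\\
\Rb(d_1,d_2,1)&\asymp \big(d_1+d_1^{7/12}d_2^{2/3}\big)\sqrt T &&\text{if } T\ge d_1^2+d_1^{7/6}d_2^{4/3}.
\end{align*}
\end{corollary}

\section{Discussions}\label{sec:disc}

\subsection{Dependence on the Shape}
In the first two lines of Corollary \ref{cor:main}, the lower bounds hold even if the row space is revealed. Thus learning the row space of a tall matrix costs only logarithmic factors. At rank one this remains true up to $d_2=d_1^{5/8}$, and it fails polynomially beyond that exponent. For square matrices the rank-one rate is $d^{5/4}\sqrt T$. It lies strictly between the rate $d\sqrt T$ on balls \cite{LH,Huang} and the bound $d^{3/2}\sqrt T$ of \cite{Jang21}.

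\subsection{Limitations}
We do not determine the rate for pairs when $r\ge2$ and $d_2^3\gg d_1$, or for matrix arms when $d_2^3\gg d_1r^2$. One obstacle is that, from rank two on, the near-optimal pairs need not be covered by a few near-optimal product sets. Our algorithms search over exponentially large nets, so the results concern statistical complexity only. They also use the fact that the arm set does not change over time.

\section{Proofs}

We use the following published results. Here $\zeta\sim N(0,I_d)$ and $g$ is standard sub-Gaussian.
\begin{itemize}
\item[(F1)] If $\norm B_{\mathrm{op}}\le1$, then $\PP[\norm{Bg}>\norm B_F+\sqrt{2t}]\le e^{-t}$ \cite{HKZ}.
\item[(F2)] For every norm on $\R^d$, $\E\norm g\le C\,\E\norm\zeta$ (Talagrand's comparison inequality \cite[Section 8.6]{Ver}).
\item[(F3)] If the points of $\cN\subset\R^d$ are $\rho$-separated, then $\rho\sqrt{\log|\cN|}\le C\,\E\max_{x\in\cN}\ip\zeta x$ (Sudakov's inequality \cite[Section 7.4]{Ver}).
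\item[(F4)] Let $K\subset\R^d$ be a symmetric convex body, and let $\norm\cdot_K$ be the norm with unit ball $K$. There is a positive definite $\Gamma$ with $\E\norm{\Gamma\zeta}_K\le1$ and $\E\max_{x\in K}\ip{\zeta}{\Gamma^{-1}x}\le Cd\log(2d)$ (the $\ell$-position of Figiel, Tomczak-Jaegermann and Pisier \cite{FT,Pisier}).
\item[(F5)] Over a class of sets of VC dimension $v$, the expected largest deviation between a distribution and the empirical distribution of $n$ samples is at most $C\sqrt{v/n}$ \cite[Section 8.3]{Ver}.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:design}}
Choose the $n$ points, with repetition, to maximize $\det G$. Append any $a\in S$, and sum the $n+1$ determinants obtained by deleting one point. By the Cauchy--Binet formula the sum equals $(n+1-d)\det(G+aa^\top)$. By maximality it is at most $(n+1)\det G$. Since $\det(G+aa^\top)=(1+\norm a_{G^{-1}}^2)\det G$, we get $\norm a^2_{G^{-1}}\le d/(n+1-d)\le2d/n$. \qed

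\subsection{Proof of Lemma \ref{lem:elim}}
Let $\rho_j=2\cdot10^{-j}$ and $S_0=\cA$. We maintain $S_j\in\cF$ and $\cG(\rho_j)\subset S_j\subset\cG(11\rho_j)$.

In phase $j$, write $\rho=\rho_{j+1}$ and estimate the means in $S_j$ within $\rho/4$. Since $S_j$ contains an optimal arm, the estimated gaps have error at most $\rho/2$. Let $S^-$ and $S^+$ consist of the arms of $S_j$ with estimated gap at most $1.5\rho$ and $10.5\rho$. Because $\cG(10\rho)\subset S_j$,
\[
\cG(\rho)\subset S^-\subset\cG(2\rho)\subset\cG(10\rho)\subset S^+\subset\cG(11\rho).
\]
By the first assumption, some member of $\cF$ lies between $S^-$ and $S^+$. Take any such member as $S_{j+1}$. Once the required accuracy falls below $T^{-1/2}$, stop the phases and pull any arm of the current set.

Phase $j$ contributes at most $C\min\{T\rho_j,N/\rho_j\}$ to the regret, and these terms sum to $O(\sqrt{NT})$. The last pulls contribute $O(\sqrt T)$. Failures of estimation contribute $O(\log T)$. \qed

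\subsection{Proof of Theorem \ref{thm:tall}}

We first show that the selected subspace nearly contains $\theta$.

\begin{lemma}\label{lem:select}
With high probability, $\|\theta-P_{\widehat V}\theta\|\le4\eps$.
\end{lemma}
\begin{proof}
Let $q_V=\theta-P_V\theta$. Write $\Theta=UV_0^\top$, where $V_0$ has orthonormal columns and $\norm U_F\le1$. By \eqref{eq:white}, the point $V_*\in\cV$ nearest to $V_0$ has $\norm{q_{V_*}}\le\eps$. Expanding the criterion gives
\[
\ip{P_V\hat\theta}{\hat\theta'}=\Big(\norm\theta^2+\sigma\ip{\theta}{g+g'}\Big)-\norm{q_V}^2-\sigma\ip{q_V}{g+g'}+\sigma^2\ip{P_Vg}{g'} .
\]
The term in parentheses does not depend on $V$. The vector $g$ is standard sub-Gaussian, and so is $g'$ conditionally on $g$. Each $P_V$ has rank at most $k$. By (F1) and a union bound, with probability at least $1-5|\cV|e^{-h}$, every $V\in\cV$ satisfies
\[
|\ip{q_V}{g+g'}|\le2\sqrt h\norm{q_V},\qquad
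|\ip{P_Vg}{g'}|\le\sqrt{2h}\norm{P_Vg}\le\sqrt{2h}\,(\sqrt k+\sqrt{2h}).
\]
The choice of $n_1$ gives $\sigma^2(\sqrt{kh}+h)\le\eps^2$. Comparing the criterion at $\widehat V$ and $V_*$, we find
\[
\|q_{\widehat V}\|^2-2\eps\|q_{\widehat V}\|\le\eps^2+2\eps^2+4\eps^2 .
\]
This implies $\|q_{\widehat V}\|\le4\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tall}]
Since $\sqrt{kh}+h=O(r\ell\sqrt D)$, the number of pulls is as stated. Condition on Steps 1 and 2 and on the event of Lemma \ref{lem:select}. The design of Step 3 is then deterministic, and $\norm\theta^2_{G_0}\le2+16b$.

Write $G=G_{n_2}$. Apply Hadamard's inequality in an eigenbasis of $G_0$, and use $\norm{a_i}\le1$:
\begin{equation}\label{eq:logdet}
\log\frac{\det G}{\det G_0}\le k\log(1+Dn_2)+\frac{n_2\eps^2}{b}\le\frac{2n_2\eps^2}{b}=O(k\ell).
\end{equation}
Let $\omega=\max_{a\in a(S)}\norm a^2_{G^{-1}}$. Every greedy step multiplies the determinant by at least $1+\omega$. Hence $\log(1+\omega)\le2\eps^2/b\le2$, which gives $\omega\le7\eps^2/b$.

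For $a\in a(S)$,
\[
\ip{a}{\tilde\theta-\theta}=-a^\top G^{-1}G_0\theta+a^\top G^{-1}\sum_ia_i\eta_i .
\]
Since $G_0\preceq G$, the first term has magnitude at most $\sqrt\omega\norm\theta_{G_0}\le C\eps$. The second term is sub-Gaussian with variance proxy $\omega$. For pairs, a union bound over $S$ bounds it by $C\sqrt{\omega d_1\ell}\le C\eps\sqrt\ell$.

For matrix arms, the second term is at most $\sqrt\omega\norm{B\eta}$, where $B=G^{-1/2}[a_1,\dots,a_{n_2}]$. We have $\norm B_{\mathrm{op}}\le1$. By $1-1/x\le\log x$ and \eqref{eq:logdet}, $\norm B_F^2=\tr(I-G^{-1}G_0)=O(k\ell)$. Now (F1) gives the bound $C\sqrt{\omega k\ell}\le C\eps\sqrt\ell$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:weak}}

To \emph{select at accuracy $\alpha\le1$} from a list of arms, we estimate each mean within $\alpha$ and return the arm with the largest absolute estimate. This takes $\tO(\alpha^{-2})$ pulls per arm and loses at most $2\alpha$ in absolute mean. The next lemma is an instance of Levin's work investment strategy \cite{Gold}.

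\begin{lemma}\label{lem:search}
Let $J\le4D$ arms have means $\mu_j\in[-1,1]$, with root mean square $\bar\mu$. Given $\rho\le1$, a procedure with $\tO(\rho^{-2})$ pulls returns one of them. If $\bar\mu\ge\rho$, then with high probability its absolute mean is at least $c\bar\mu/\sqrt\ell$.
\end{lemma}
\begin{proof}
Order the arms by decreasing $|\mu_j|$, and let $L=2\sum_{j\le J}1/j=O(\ell)$. Some $j$ has $j\mu_j^2\ge2J\bar\mu^2/L$, since otherwise $\sum_j\mu_j^2<J\bar\mu^2$. Let $q_*$ be the power of two in $[J/j,2J/j)$. A fraction at least $1/q_*$ of the arms have squared mean at least $q_*\bar\mu^2/L$. In particular $q_*\le L/\rho^2$.

For each power of two $q\le L/\rho^2$, sample $\lceil Cq\ell\rceil$ arms uniformly and select at accuracy $\frac14\rho\sqrt{q/L}$. Each $q$ costs $\tO(\rho^{-2})$ pulls. The winner for $q_*$ has absolute mean at least $\bar\mu/(2\sqrt L)$. Finally, select among the winners at accuracy $\rho/(8\sqrt L)$.
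\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
Let $d\le d_1$ be the dimension of the span of $X$. It suffices to prove the claim with $d$ in place of $d_1$. Take a design $x_1,\dots,x_{2d}$ from Lemma \ref{lem:design}, and choose coordinates with $\sum_ix_ix_i^\top=I$. Then $K=K_X$ lies in the unit ball. Write $f(x,z)=\ip\theta x$, so that $\norm\theta\ge s$. We construct three kinds of candidates.

\emph{First candidate.} The design arms have root mean square reward $\norm\theta/\sqrt{2d}$. Lemma \ref{lem:search}, with $\rho=\sigma/\sqrt{2d}$, finds an arm whose absolute mean is at least
\begin{equation}\label{eq:first}
c\norm\theta/\sqrt{d\ell}\ \ge\ cs/\sqrt{d\ell}.
\end{equation}

\emph{Other candidates.} Pull each design arm $\lceil2/\sigma^2\rceil$ times. The linear estimator is $\hat\theta=\theta+\sigma g$, with $g$ standard sub-Gaussian. Let $\Gamma$ be given by (F4). For each power of two $m\le d$, put
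\[
\tau=\frac{\sqrt m}{C_1d\ell}\le\frac1{\sqrt d},\qquad \beta=\tau\sqrt m\le1 .
\]
Let $\cN_m$ be a maximal $1/\tau$-separated subset of $K$ in the norm $\norm{\Gamma^{-1}\cdot}$. By (F3) and (F4), $|\cN_m|\le e^m$ when $C_1$ is large. Obtain $\Gamma_m$ from $\Gamma$ by lowering all eigenvalues above $\tau$ to $\tau$. Then $\Gamma^{-1}\Gamma_mg$ is standard sub-Gaussian, so $\E\norm{\Gamma_mg}_K\le C$ by (F2). By Markov's inequality, there is a constant $C_0$ such that, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\max_{x\in\cN_m}|\ip gx|\le C_0\sqrt m,\qquad \Gamma_mg\in C_0K,\qquad |\ip{\theta}{\Gamma_mg}|\le C_0\tau\norm\theta .
\end{equation}
The second candidate maximizes $\ip{\hat\theta}x$ over $\cN_m$. The third is $\tilde x/(C_0+2)$, where
\[
\tilde x=\mathop{\arg\max}_{x\in(C_0+2)K}\ \ip{\hat\theta}{x}-\frac\sigma2\norm x^2_{\Gamma_m^{-1}} .
\]

\emph{Analysis.} Let $C_2=\max\{12,8C_0\}$. If $s<C_2\sigma$, then $s^2/(\sigma^2d)\le C_2^2/\sqrt d$, and \eqref{eq:first} suffices. Otherwise let $m$ be the largest power of two not exceeding $\min\{d,s^2/(C_2\sigma)^2\}$, and assume \eqref{eq:good}. A maximizer of $\ip\theta\cdot$ on $K$ can be written as $x'+w$, with $x'\in\cN_m$, $w\in2K$ and $\norm{\Gamma^{-1}w}\le1/\tau$.

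If $\ip\theta{x'}\ge s/2$, the second candidate has mean at least $s/2-2C_0\sigma\sqrt m\ge s/4$.

Otherwise $\ip\theta w\ge s/2$. From $\Gamma_m^{-1}\preceq\Gamma^{-1}+\tau^{-1}I$ and $\norm w\le2$, we get $\norm w^2_{\Gamma_m^{-1}}\le6/\tau$. Up to an additive term that does not depend on $x$, the objective defining $\tilde x$ equals
\[
\Psi(x)=\ip\theta x-\frac\sigma2\norm{x-\Gamma_mg}^2_{\Gamma_m^{-1}} .
\]
The point $\Gamma_mg+\beta w$ is feasible. Therefore
\[
\ip\theta{\tilde x}\ge\Psi(\tilde x)\ge\Psi(\Gamma_mg+\beta w)\ge\frac{\beta s}2-3\beta\sigma\sqrt m-C_0\tau\norm\theta\ge\frac{\beta s}4-\frac{C_0\norm\theta}{\sqrt d}.
\]
So either $\ip\theta{\tilde x}\ge\beta s/8$, or $\norm\theta/\sqrt d\ge\beta s/(8C_0)$ and \eqref{eq:first} applies.

In every case, some candidate has absolute mean at least $c\,sm/(d\ell^{3/2})$. Here $m/d\ge c\min\{1,s^2/(\sigma^2d)\}$. Repeat the construction $\lceil C\ell\rceil$ times with fresh pulls, so that \eqref{eq:good} holds at least once with high probability. Then select among all $O(\ell^2)$ candidates at accuracy $\kappa\sigma/\sqrt d$. For a small enough constant in $\kappa$, this proves the lemma.
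\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}\label{sec:pf-one}
Each call of Lemma \ref{lem:weak} costs $\tO(\bar N/\eps^2)$ pulls. By \eqref{eq:lin} and (F1), Step 3 costs $\tO(d_1^2/\eps^2)$ pulls. We work on the event that every subroutine whose hypothesis holds succeeds.

Let $M=\max_{X\times Z}|f|$, and suppose first that $M\ge\eps$. Since $\Theta$ has rank one, $|f(x,z)|=Mp(x)q(z)$, where $p,q\ge0$ have maximum one on $K_X$ and $K_Z$. By Lemma \ref{lem:weak}, the calls of Step 2 act on the current values of $p$ and $q$ as follows:
\begin{align}
\bar Np^2\ge d_2\quad&\Longrightarrow\quad q_{\rm new}\ge\kappa\max\big\{d_2^{-1/2},\min\{1,\bar Np^2/d_2^2\}\big\},\label{eq:q}\\
\bar Nq^2\ge d_1\quad&\Longrightarrow\quad p_{\rm new}\ge\kappa\max\big\{d_1^{-1/2},\min\{1,\bar Nq^2/d_1^2\}\big\}.\label{eq:p}
\end{align}

\emph{Step 1.} Take the designs for $X$ and $Z$ from the proof of Lemma \ref{lem:weak}. They satisfy $\sum_ip(x_i)^2\ge1$ and $\sum_jq(z_j)^2\ge1$, so their product has root mean square reward at least $M/\sqrt{4D}$. With $\tO(D/\eps^2)$ pulls, Lemma \ref{lem:search} finds $(x,z)$ with $p(x)q(z)\ge\kappa/\sqrt D$.

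Make one $X$-side call at this $z$, and let $x'$ be its output. If $q(z)<d_2^{-1/2}$, then $p(x)\ge\kappa/\sqrt{d_1}$. Otherwise \eqref{eq:p} gives $p(x')\ge\kappa/\sqrt{d_1}$. Select between $(x,z)$ and $(x',z)$ at accuracy $\kappa\eps/(4\sqrt D)$. This loses at most a factor two, so the starting point has $p\ge\kappa/(2\sqrt{d_1})$.

\emph{Step 2.} Suppose $p\ge\kappa/(2\sqrt{d_1})$. Then $\bar Np^2\ge N/d_1\ge d_2$, so \eqref{eq:q} applies. It gives $q\ge\kappa/\sqrt{d_2}$, so \eqref{eq:p} applies next. If $\bar Np^2\ge d_2^2$, then $q\ge\kappa$ and $p_{\rm new}\ge\kappa$. Otherwise, since $N^3\ge d_1^{7/2}d_2^4$,
\[
p_{\rm new}\ge\min\Big\{\kappa,\ p\cdot\frac{\kappa^3\bar N^3p^3}{d_1^2d_2^4}\Big\}\ge\min\Big\{\kappa,\ p\cdot\frac{8N^3}{d_1^{7/2}d_2^4}\Big\}\ge\min\{\kappa,8p\}.
\]
After $O(\ell)$ calls we have $p\ge\kappa$, and from the next call on also $q\ge\kappa$. Hence $|f(x_0,z_0)|\ge\kappa^2M$.

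\emph{Step 3.} Now let $M$ be arbitrary, and put $M'=\max\{M,\eps\}$ and $\alpha=\kappa^2\eps/8$. If the output is zero by the threshold test, then $M<\eps$ by the above, and the output is accurate. Otherwise $|\hat f(x_0,z_0)|\ge\kappa^2M'/2$. This follows from the test when $M<\eps$, and from Step 2 when $M\ge\eps$. By the identity $f(x,z)f(x_0,z_0)=f(x,z_0)f(x_0,z)$,
\[
\big|\hat f(x,z_0)\hat f(x_0,z)-f(x,z)\hat f(x_0,z_0)\big|\le3M\alpha+\alpha^2\le4M'\alpha .
\]
Dividing by $|\hat f(x_0,z_0)|$ bounds the error by $8\alpha/\kappa^2=\eps$. \qed

\subsection{Proof of Corollary \ref{cor:one}}
Let $\cF$ consist of the unions of at most $C\ell$ product sets. Applying Theorem \ref{thm:one} to each product verifies the second assumption of Lemma \ref{lem:elim}. It remains to verify the first.

Write $\Theta=uv^\top$ with $\norm u,\norm v\le1$, and let $a=|\ip ux|$ and $b=|\ip vz|$. Split $X\times Z$ into four products according to the signs of $\ip ux$ and $\ip vz$. Let $f^*=\max f$, and consider one of these products that meets $\cG(\rho)$.

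Suppose $f=ab$ on it. Let $a_0,b_0$ be the maxima of $a,b$ there. Its near-optimal pairs lie in the subproduct $\{ab_0\ge f^*-\rho\}\times\{a_0b\ge f^*-\rho\}$. On this set, $ab\ge ab_0+a_0b-a_0b_0\ge f^*-2\rho$.

Suppose $f=-ab$ on it. Let $a_0,b_0$ be the minima, and put $s=a-a_0$ and $t=b-b_0$. The gap is
\[
(f^*+a_0b_0)+b_0s+a_0t+st .
\]
All four terms are nonnegative, and the first is at most $\rho$. For $0\le j\le\lceil\log_2(1/\rho)\rceil$, take the subproduct
\[
\{b_0s\le\rho,\ s\le2^{-j}\}\times\{a_0t\le\rho,\ t\le2^{j+1}\rho\}.
\]
Each of these lies in $\cG(5\rho)$. A pair with gap at most $\rho$ belongs to the one with the largest $j$ for which $s\le2^{-j}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In the next three lemmas, $d$ exceeds a large constant, $\sqrt{d\log d}\le m\le c_0d$ for a small constant $c_0$, and $\gamma=N(0,I_d/d)$.

\begin{lemma}\label{lem:code}
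There is a set $\cC\subset\R^d$ of $\lceil e^m\rceil$ points, with uniform distribution $\nu$, such that:
\begin{enumerate}
\item[(a)] every $x\in\cC$ has $1/2\le\norm x\le2$;
\item[(b)] if $0\preceq B\preceq I$ and $\tr B\le m$, then fewer than $d$ points of $\cC$ have $x^\top Bx>16m/d$;
\item[(c)] $|\nu(E)-\gamma(E)|\le e^{-m/3}$ for every set $E$ defined by three polynomial inequalities of degree at most two.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the points independently from $\gamma$. Property (a) fails with probability at most $Ce^{m-cd}$.

For (b), arrange any $d$ of the points as the columns of $G/\sqrt d$, where $G$ is a standard Gaussian matrix. The function $F(G)=\sup_B\|B^{1/2}G\|_F/\sqrt d$ is $d^{-1/2}$-Lipschitz. Its mean is at most $\sqrt{m/d}\,\E\norm G_{\mathrm{op}}\le2\sqrt m$. Gaussian concentration gives $\PP[F>4\sqrt m]\le e^{-2md}$. If (b) fails, then $F>4\sqrt m$ for one of at most $(2e^m)^d$ subsets, which has probability at most $(2e^{-m})^d$.

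The sets in (c) form a class of VC dimension $O(d^2)$. By (F5) and Markov's inequality, (c) fails with probability at most $Cde^{-m/6}$. The three failure probabilities sum to less than one.
\end{proof}

An \emph{experiment} on $u\in\R^d$ observes $y_t=\ip{w_t}u+\eta_t$ for $t\le T$, with independent $\eta_t\sim N(0,1)$. The vector $w_t$ is a function of the past observations and of a random seed independent of $u$. The experiment may depend on $\cC$ in any way. Its \emph{energy} is $\sum_t\norm{w_t}^2$, and its \emph{transcript} $H$ consists of the seed and the observations. We write $\PP_\gamma$ and $\PP_\nu$ for the law of $(u,H)$ under the two priors. Under $\PP_\gamma$, the posterior after $t$ rounds is $N(\bar u_t,\Sigma_t)$, where $\Sigma_t=(dI+\sum_{s\le t}w_sw_s^\top)^{-1}$.

\begin{lemma}\label{lem:transfer}
Suppose the expected energy under $\PP_\gamma$ is at most $dm/100$. Let $E$ be an event which, for each fixed $H$, is given by one inequality of degree at most two in $u$. Then $\PP_\nu[E]\ge\PP_\gamma[E]-1/20$.
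\end{lemma}
\begin{proof}
Let $L(u,H)$ be the density of the law of $H$ given $u$ with respect to the law of $H$ under $\PP_\gamma$. For fixed $H$, $\log L$ is quadratic in $u$. By the chain rule for mutual information,
\[
\E_\gamma\log L=\frac12\sum_t\E_\gamma\log\big(1+w_t^\top\Sigma_{t-1}w_t\big)\le\frac m{200}.
\]
The negative part of $\log L$ is at most $1/L$, and $\E_\gamma[1/L]=1$. With $\Lambda=e^{m/4}$, Markov's inequality gives $\PP_\gamma[L>\Lambda]\le1/50+4/m$.

For either prior $\mu\in\{\gamma,\nu\}$,
\[
\PP_\mu[E,\ L\le\Lambda]=\E_{H\sim\PP_\gamma}\int_0^\Lambda\mu\big\{u:(u,H)\in E,\ s<L(u,H)\le\Lambda\big\}\,ds .
\]
By Lemma \ref{lem:code}(c), the two values differ by at most $\Lambda e^{-m/3}=e^{-m/12}$. Finally, $1/50+4/m+e^{-m/12}\le1/20$ for large $d$.
\end{proof}

\begin{lemma}\label{lem:overlap}
Suppose the energy is always at most $dm/100$. Let $x_t\in\cC$ be determined by the seed and the observations before round $t$. Then, for an absolute constant $C_3$,
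\[
\PP_\nu\Big[\sum_{t\le T}\ip u{x_t}^2\le C_3Tm^2/d^2\Big]\ge0.9 .
\]
\end{lemma}
\begin{proof}
We first work under $\PP_\gamma$. The matrices $B_t=I-d\Sigma_t$ are increasing and predictable, with $0\preceq B_t\preceq I$ and $\tr B_t\le m$. Given the past, $\bar u_t-\bar u_{t-1}$ has law $N(0,(B_t-B_{t-1})/d)$.

Call $x\in\cC$ \emph{heavy} at time $s$ if $x^\top B_sx>16m/d$. A heavy point stays heavy. By Lemma \ref{lem:code}(b), fewer than $d$ points ever become heavy. Fix $t$, and split $\ip{\bar u_{t-1}}x$ into the sum of the increments at which $x$ is not heavy and the sum of the remaining increments.

The first sum is a martingale with conditionally Gaussian increments and total conditional variance at most $16m/d^2$. It is therefore sub-Gaussian with this variance proxy. The expected maximum of its square over $\cC$ is at most $Cm^2/d^2$.

For the second sum, number the points in the order in which they become heavy, breaking ties by a fixed rule. For each $j<d$, the second sum of the $j$th point is a martingale transform of $\bar u$ with predictable coefficients; we set it to zero if there is no such point. Its total conditional variance is at most $4/d$. The expected maximum of its square over $j$ is at most $C\log d/d$.

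Since $m^2\ge d\log d$, we conclude that
\[
\E_\gamma\ip u{x_t}^2\le\frac4d+\E_\gamma\max_{x\in\cC}\ip{\bar u_{t-1}}x^2\le\frac{Cm^2}{d^2}.
\]
By Markov's inequality, the event in the statement has $\PP_\gamma$-probability at least $0.95$ for large $C_3$. It is a quadratic inequality in $u$, so Lemma \ref{lem:transfer} applies.
\end{proof}

Taking $X$ to be the unit ball and $Z=\{e_1\}$, the classical bound of Section \ref{sec:opt} gives
\begin{equation}\label{eq:classic}
\Rb(d_1,d_2,r)\ge cd_1\sqrt T\qquad\text{for }T\ge d_1^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 1]
By \eqref{eq:classic}, we may assume that $r\ge4$ and that $d_1$ is large. Take the code $\cC$ in $\R^{d_1}$ with $m=c_1d_1$, where $c_1=\min\{c_0,1/1024\}$. Set
\[
X=\tfrac12\cC,\qquad Z=\{e_1,\dots,e_r\},\qquad \Theta=2\eps\sum_{j\le r}u_je_j^\top,\qquad \eps^2=\frac{d_1mr}{400T}.
\]
Fix a policy, and let $T_j$ count its pulls with right arm $e_j$.

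First let all $u_j$ be independent with law $\gamma$. Some index $J$ has $\E T_J\le T/r$, so $\PP[T_J\le T/2]\ge1/2$. With the other columns placed in the seed, the policy defines an experiment on $u_J$. Its expected energy is at most $4\eps^2T/r=d_1m/100$. Now draw $u_J$ from $\nu$ instead. By Lemma \ref{lem:transfer}, $\PP[T_J\le T/2]\ge0.45$.

For $j\ne J$ and $x\in\cC$, we have $\PP[\ip x{u_j}>1/8]\le e^{-d_1/512}$. Hence, with probability at least $0.9$, all $j\ne J$ satisfy $\norm{u_j}\le2$ and $\max_{x\in\cC}\ip x{u_j}\le1/8$. On this event $\norm\Theta_F\le4\eps\sqrt r\le1$. The best mean is at least $\eps\norm{u_J}^2\ge\eps/4$, and each pull outside column $J$ has gap at least $\eps/8$.

Thus, with probability at least $0.35$, the parameter is admissible and the gaps sum to at least $\eps T/16$. Some admissible parameter therefore has regret at least $c\,d_1\sqrt{rT}$.
\end{proof}

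\begin{proof}[Proof of Theorem \ref{thm:lower}, part 2]
By \eqref{eq:classic}, we may assume that $d_2\ge d_1^{5/8}$ and that $d_1$ is large. Put $\lambda=\sqrt{\log d_1}$ and
\[
m_1=\lambda d_1^{1/2},\qquad m_2=\lambda d_1^{1/6}d_2^{1/3},\qquad b_i=\frac{C_3Tm_i^2}{d_i^2},\qquad \eps^2=\frac{c\,d_1^{7/6}d_2^{4/3}}{\lambda T}.
\]
Both pairs $(d_i,m_i)$ satisfy the conditions of Lemma \ref{lem:code}. Let $\cC_1,\cC_2$ be the codes. The quantities $d_1m_1d_2^2/m_2^2$ and $d_2m_2d_1^2/m_1^2$ both equal $d_1^{7/6}d_2^{4/3}/\lambda$. So, for small $c$,
\begin{equation}\label{eq:budget}
4\eps^2b_2\le d_1m_1/100,\qquad 4\eps^2b_1\le d_2m_2/100,\qquad \eps\le1/16 .
\end{equation}

Let $X=\frac12\cC_1$, $Z=\frac12\cC_2$ and $\Theta=4\eps uv^\top$, where $u\in\cC_1$ and $v\in\cC_2$ are independent and uniform. Then $\norm\Theta_F\le1$. Identify arms with codewords, so that $(x,z)$ has mean $\eps\ip ux\ip vz$. For a given policy, define
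\[
P_t=\sum_{s\le t}\ip u{x_s}^2,\qquad Q_t=\sum_{s\le t}\ip v{z_s}^2 .
\]

Consider two modified runs with the same $u$, $v$, noise and internal randomness. In the first, the policy receives pure noise in every round with $Q_t>b_2$. With $v$ placed in the seed, this is an experiment on $u$ with
\[
w_t=\eps\ip v{z_t}\,x_t\,\mathbf 1\{Q_t\le b_2\}.
\]
Its energy is at most $4\eps^2b_2$. By \eqref{eq:budget} and Lemma \ref{lem:overlap}, this run has $P_T\le b_1$ with probability at least $0.9$. In the second run, the policy receives pure noise whenever $P_t>b_1$. By symmetry, that run has $Q_T\le b_2$ with probability at least $0.9$.

Suppose the true run first has $P_t>b_1$ or $Q_t>b_2$ in round $t$. All three runs receive the same observations before round $t$, so they choose the same arms through round $t$. Hence one of the two events above fails. It follows that the true run has $P_T\le b_1$ and $Q_T\le b_2$ with probability at least $0.8$.

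On this event, by the Cauchy--Schwarz inequality, the means of the pulled arms sum to at most
\[
\eps\sqrt{b_1b_2}=C_3\eps T\,\frac{m_1m_2}{d_1d_2}\le\frac{\eps T}{32}.
\]
The pair $(u,v)$ has mean at least $\eps/16$. The regret is therefore at least $\eps T/40$, which is the claimed bound.
\end{proof}

\end{document}
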